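# A Horizon-Free Optimality Gap for Public Safety Power Shutoff Scheduling above the Critical Budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** A utility budgets $N$ public safety power shutoffs (PSPSs) for $T$ days and pays a penalty $\gamma$ for each additional one. Lesage-Landry, Pellerin, Taylor, and Callaway proposed treating the budget as a hard limit. Their main theorem states that this loses $o(T)$ when $\gamma$ exceeds a threshold that typically grows linearly in $T$. We analyze the loss for every $\gamma$, assuming bounded, day-invariant costs and uniformly ergodic Markov weather. There is a critical budget rate $\rho_\gamma$. Above it, the loss is at most $CD/(N/T-\rho_\gamma)$, where $C$ is universal and $D$ depends only on the cost range, the switching cost, and the mixing time. This bound needs neither a finite state space nor any nondegeneracy condition, and we give matching examples. At a fixed rate below $\rho_\gamma$ the loss is linear, and we find its slope. At $\rho_\gamma\in(0,1)$ we find the limit of the loss divided by $\sqrt T$. For day-dependent costs, we determine the loss to within $O(T^{2/3})$.

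**Key words—** dynamic programming; exact penalty; public safety power shutoffs; switching costs

## 1 Introduction

A PSPS removes the risk that a power line starts a wildfire, at the price of an outage. In the first scenario of Lesage-Landry et al. (2022), an operator observes Markov weather, pays to de-energize and re-energize the grid, and is charged $\gamma$ for every PSPS after the $N$th. Those authors derive the optimal threshold policy for the problem in which the budget may never be exceeded. We call it the *budget policy*, and we write $\Delta$ for its excess expected cost in the penalized problem.

Their main result, Theorem 2, asserts that the two problems have the same per-day limit when $N=\rho T$, that is, $\Delta=o(T)$. It assumes a finite, stationary, ergodic chain and $\gamma>\alpha$, where $\alpha$ is the total cost of imposing the budget in expectation. If the budget binds in the long run, then $\alpha$ grows linearly in $T$, so no fixed penalty is covered. No rate is given.

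In this work, we treat every penalty and every horizon. Let $\rho_\gamma$ be the smallest optimal long-run PSPS rate of an operator who has no budget and pays $\gamma$ for every PSPS. For bounded, day-invariant costs and uniformly ergodic weather, we find three regimes.

1. If $\rho>\rho_\gamma$, then $\Delta=O(1/(\rho-\rho_\gamma))$, uniformly in $T$ and over all weather models with a given mixing time. This is our main result.
2. If $\rho=\rho_\gamma\in(0,1)$, then $\Delta/\sqrt T$ has an explicit limit, which may be zero.
3. If $\rho<\rho_\gamma$, then $\Delta/T$ has an explicit positive limit.

Thus $\rho\ge\rho_\gamma$ is necessary and sufficient for asymptotic exactness.

**Related work.** In deterministic convex programming, a penalty above the Lagrange multiplier is exact (Bertsekas 1975). Our first regime is a stochastic counterpart with an additive error. Basei et al. (2014) approximate firm volume constraints in swing contracts by a sequence of penalized problems on a fixed horizon.

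The closest quantitative results compare a hard-budget policy with a hindsight or fluid benchmark. With finitely many types and no switching cost, regret against hindsight is bounded (Arlotto and Gurvich 2019, Bumpensanti and Wang 2020), including under Markov arrivals (Vera and Banerjee 2021, Li and Zhang 2026). Chen (2026) allows a finite, action-dependent state. Assuming a unique fluid optimum and irreducibility, Chen obtains bounded regret against the fluid value under nondegeneracy, and a tight worst-case order $\sqrt T$ otherwise. For general reward distributions, even regret against hindsight is unbounded. It can be logarithmic (Lueker 1998), of order $\log^2T$ (Zhang 2026), or polynomial (Besbes et al. 2022).

A distribution-free constant bound on $\Delta$ therefore cannot come from bounding the regret of the budget policy. We instead compare the two dynamic programs directly, by applying a maximum principle along a sequence of budget rates adapted to the model. To our knowledge, this argument and the bound are new. Two ingredients are borrowed. Lemma 3 re-solves whenever the remaining horizon halves, following Jasin and Kumar (2012). The instance in Proposition 2 is modeled on that of Arlotto and Gurvich (2019, Lemma 1).

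Section 2 gives the model and the results, and Section 3 proves them. Section 4 applies them to critical peak pricing. Section 5 contains examples showing sharpness, and Section 6 concludes.

## 2 PSPS Scenario

The weather $X_1,X_2,\dots$ is a Markov chain on a standard Borel space, with kernel $P$ and an arbitrary initial state. Decisions do not affect it. Write $\operatorname{osc}F=\sup F-\inf F$. We assume that, for some integer $\vartheta\ge1$,
$$
\operatorname{osc}(P^\vartheta F)\le\tfrac12\operatorname{osc}F\quad\text{for all bounded measurable }F. \tag{1}
$$
This is uniform ergodicity with mixing time at most $\vartheta$. It holds for every finite, irreducible, aperiodic chain. Let $\pi$ be the invariant law.

After observing $X_t$, the operator chooses $u_t\in\{0,1\}$, where $u_t=1$ calls a PSPS for the next day. Policies may be randomized and history dependent. A PSPS day costs $a$, and an energized day costs $Af(X_{t+1})$, where $f$ indicates ignition risk. The grid starts and ends energized. Each run of PSPS days therefore incurs one de-energization and one re-energization. We charge their total cost $s\ge0$ on the first day of the run.

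Let $r(\mathbf x)=A\,Pf(\mathbf x)-a$. We use only that $r$ is measurable and that $|r|\le R$ for some $R>0$. Put
$$
D=s+R\vartheta .
$$
The state on day $t$ is $Z_t=(u_{t-1},X_t)$. For $z=(u,\mathbf x)$, define
$$
g(z,u')=u'\big(r(\mathbf x)-s(1-u)\big),\qquad G=\sum_t g(Z_t,u_t),\qquad S=\sum_t u_t .
$$
Then $\mathbb EG$ is the expected saving relative to never calling a PSPS. The notation $\lesssim$ hides universal constants, and $C$ denotes a universal constant that may change from line to line.

### 2.1 Cost Penalty and Hard Budget

With $n$ days left, integer budget $k\ge0$, and state $z$, let
$$
V_n^\gamma(k,z)=\max\mathbb E\big[G-\gamma(S-k)^+\big],\qquad H_n(k,z)=\max\{\mathbb EG:\ S\le k\text{ a.s.}\}.
$$
Both vanish at $n=0$. The first satisfies
$$
V_n^\gamma(k,z)=\max_{u'\in\{0,1\}}\Big\{g(z,u')-\gamma(u'-k)^++\int V_{n-1}^\gamma\big((k-u')^+,(u',\mathbf x')\big)P(\mathbf x,d\mathbf x')\Big\}. \tag{2}
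$$
The second satisfies the same recursion with $u'\le k$, and its maximizers form the budget policy. For $0\le N\le T$ and $\rho=N/T$, the excess cost of that policy is
$$
\Delta=V_T^\gamma(N,Z_1)-H_T(N,Z_1)\ge0 .
$$
Cancelling all PSPSs after the $k$th loses at most $R$ for each one and creates no new run. Hence
$$
V^\gamma=H\quad\text{for }\gamma\ge R. \tag{3}
$$

### 2.2 Optimality Gap

For a price $\lambda\ge0$, let $\Psi(\lambda)=\lim_n n^{-1}\max\mathbb E[G-\lambda S]$, where the maximum is over $n$-day policies with no budget. This is the long-run value of the second scenario of Lesage-Landry et al. (2022). Lemma 1 shows that the limit exists and does not depend on the initial state. The function $\Psi$ is convex, nonincreasing, and $1$-Lipschitz, and it vanishes on $[R,\infty)$. For $p\in[0,1]$, define
$$
\rho_\gamma=-\Psi'(\gamma+),\qquad \varphi_\gamma(p)=\min_{0\le\lambda\le\gamma}\{\Psi(\lambda)+\lambda p\},\qquad \varphi=\varphi_R .
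$$
The function $\varphi$ is concave, nondecreasing, and $R$-Lipschitz, with $\varphi(0)=0$. For $p\in(0,1)$, its supergradients at $p$ are exactly the minimizers of $\Psi(\lambda)+\lambda p$. On $[\rho_\gamma,1]$ we have $\varphi_\gamma=\varphi$. On $[0,\rho_\gamma)$ we have $\varphi_\gamma(p)=\Psi(\gamma)+\gamma p>\varphi(p)$.

**Theorem 1.** *Assume (1) and day-invariant costs with $|r|\le R$. There is a universal constant $C$ such that, for all $T\ge1$, $0\le N\le T$, $\gamma>0$, and all initial states:*

*(a) if $\rho>\rho_\gamma$, then*
$$
\Delta\le\frac{CD}{\rho-\rho_\gamma};
$$

*(b) in every case, $\big|\Delta-T(\varphi_\gamma(\rho)-\varphi(\rho))\big|\le C\sqrt{RDT}$.*

For fixed $\rho\in(0,1)$, the budget policy is therefore asymptotically optimal if and only if $\gamma\ge\varphi'(\rho+)$. This threshold is at most $R$ and does not depend on $T$. The next result describes the transition.

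**Theorem 2.** *Under the same assumptions, fix the model and a penalty with $0<\rho_\gamma<1$. Let $N=\rho_\gamma T+\zeta\sqrt T+o(\sqrt T)$ with $\zeta\in\mathbb R$. Then*
$$
\lim_{T\to\infty}\frac{\Delta}{\sqrt T}=\big(\varphi'(\rho_\gamma-)-\gamma\big)\,\mathbb E(\sigma W-\zeta)^+ .
$$
*Here $W$ is standard normal, and $\sigma^2\ge0$ is the asymptotic variance of the PSPS count under the stationary rule of rate $\rho_\gamma$ in Lemma 2.*

### 2.3 Day-Dependent Costs

The original model also lets the costs vary by day. Section 5 shows that a constant gap can then fail, even when the budget has linear slack. A weaker estimate still holds. Let $\mathcal E(M)=\sup\{\mathbb EG:\mathbb ES\le M\}$.

**Proposition 1.** *Assume (1). Allow day-dependent savings with $|r_t|\le R$, and day-dependent de-energization and re-energization costs in $[0,s]$. Then $\Delta=0$ for $\gamma\ge R+s$. For every $\gamma>0$,*
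$$
\Delta=\sup_{M\ge N}\{\mathcal E(M)-\mathcal E(N)-\gamma(M-N)\}+O(T^{2/3}),
$$
*with a constant depending only on $R,s,\vartheta$. In particular, $\Delta=O(T^{2/3})$ whenever $\gamma>\alpha:=\mathcal E(T)-\mathcal E(N)$.*

## 3 Analysis of the Budget Policy

We first construct stationary rules with prescribed rates. We use them to bound $H$ in terms of the curvature of $\varphi$. We then compare $V^\gamma$ with $H$.

### 3.1 Stationary Rules

**Lemma 1.** *For each $\lambda\ge0$, there are measurable functions $h_\lambda$ and $\xi_\lambda$ such that $|h_\lambda|\le2D$ and*
$$
h_\lambda(z)+\Psi(\lambda)=\max_{u'}\big\{g(z,u')-\lambda u'+Ph_\lambda(u',\cdot)(\mathbf x)\big\}. \tag{4}
$$
*The choice $u'=1$ attains the maximum if and only if $\xi_\lambda(\mathbf x)\ge s(1-u)$. The choice $u'=0$ does so if and only if $\xi_\lambda(\mathbf x)\le s(1-u)$.*

*Proof.* For bounded $F$, put $\widehat F=\sum_{i\ge0}(P^iF-\pi F)$. By (1), $|\widehat F|\le2\vartheta\operatorname{osc}F$ and $\widehat F-P\widehat F=F-\pi F$.

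Iterate the monotone map $\delta\mapsto\min\{s,(r-\lambda+P\delta)^+\}$ from $\delta=0$. The iterates increase to a fixed point $\delta_\lambda$ with values in $[0,s]$, and $\delta_\lambda$ is nonincreasing in $\lambda$. Set
$$
\xi_\lambda=r-\lambda+P\delta_\lambda,\qquad F=(\xi_\lambda-s)^+,\qquad h_\lambda(u,\cdot)=\widehat F+u\delta_\lambda .
$$
Since $0\le F\le R$, we have $|h_\lambda|\le2D$. The right side of (4) equals
$$
P\widehat F+\big(\xi_\lambda-s(1-u)\big)^+=P\widehat F+F+u\delta_\lambda=h_\lambda+\pi F .
$$
This also identifies the maximizers. Iterating the identity shows that the optimal $n$-day value is within $4D$ of $n\pi F$. Hence $\Psi(\lambda)=\pi F$. $\square$

Call a decision *$\lambda$-greedy* if it attains the maximum in (4), and define
$$
\Phi_\lambda(n,k,z)=n\Psi(\lambda)+\lambda k+h_\lambda(z).
$$
Let $n$ decrease by one and $k$ by $u_t$ each day, with negative $k$ allowed. By (4), the accumulated saving plus $\Phi_\lambda$ is a supermartingale under every policy. It is a martingale under $\lambda$-greedy decisions. Since $\gamma(S-k)^+\ge\lambda(S-k)$ for $0\le\lambda\le\gamma$, we obtain
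$$
V_n^\gamma(k,z)\le\Phi_\lambda(n,k,z)+2D\qquad(0\le\lambda\le\gamma). \tag{5}
$$

Put $b=(\pi r)^+$ and $\kappa=\Psi(b)\le R$. Never shutting off and always shutting off show that $\Psi(\lambda)\ge(b-\lambda)^+$. Therefore
$$
bp\le\varphi(p)\le bp+\kappa . \tag{6}
$$
For $0\le k\le n$, the *block rule* calls $k$ consecutive PSPSs at once if $b>0$, and none otherwise. Since $|\widehat r|\le4R\vartheta$, its expected saving is at least $bk-8D$. Thus
$$
H_n(k,z)\ge bk-8D\ge n\varphi(k/n)-\kappa n-8D . \tag{7}
$$

When $\kappa>0$, put $\tau=D/\kappa\ge\vartheta$. Switching costs can make a greedy rule slow to forget its previous decision, and $\tau$ bounds this memory. It may be very large, but only when $\varphi$ is nearly linear. The two effects will cancel in the final bounds.

We also let a rule forfeit a unit of budget on a day without a PSPS, which cannot improve on $H$. Its budget use on day $t$ is $c_t\in\{0,1\}$, with $c_t\ge u_t$.

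**Lemma 2.** *Suppose $\kappa>0$.*

*(a) For all $\lambda,\lambda'\ge0$, we have $\sup|h_\lambda-h_{\lambda'}|\lesssim\tau|\lambda-\lambda'|$.*

*(b) For each $p\in(0,1)$, there are a supergradient $\lambda(p)$ of $\varphi$ at $p$ and a stationary randomized $\lambda(p)$-greedy rule with the following properties. It forfeits budget only if $\lambda(p)=0$. From every state and for every $\ell$, the sums $Y_j=\sum_{t\le j}(c_t-p)$ satisfy*
$$
|\mathbb EY_\ell|\lesssim\tau,\qquad \Big\|\max_{j\le\ell}|Y_j|\Big\|_4\lesssim\sqrt{\tau p(1-p)\ell}+\tau . \tag{8}
$$

*Proof.* **Step 1: forced decisions.** For $\lambda\le b$, let $\nu$ be the first day with $\xi_\lambda(X_t)>s$. From $u_0=0$, choosing $u_t=0$ is greedy before $\nu$. Optional stopping gives $\Psi(\lambda)\,\mathbb E[\nu\wedge n-1]\le4D$, and $\Psi(\lambda)\ge\kappa$.

For $\lambda\ge b$, let $\nu$ instead be the first day with $\xi_\lambda(X_t)<0$. From $u_0=1$, choosing $u_t=1$ is greedy before $\nu$. Using also the martingale $\sum_{t<j}(r(X_t)-\pi r)+\widehat r(X_j)$, we obtain
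$$
(\Psi(\lambda)+\lambda-\pi r)\,\mathbb E[\nu\wedge n-1]\le12D .
$$
The first factor is at least $\kappa$, because $\Psi(\lambda)+\lambda$ is nondecreasing.

In both cases $\mathbb E\nu\lesssim\tau$ from every weather state. On day $\nu$, the greedy decision is unique and does not depend on the previous decision.

**Step 2: part (a).** Splitting at $b$ if necessary, assume $\lambda<\lambda'\le b$ or $b\le\lambda<\lambda'$. The function $d=\delta_\lambda-\delta_{\lambda'}$ satisfies $0\le d\le\lambda'-\lambda+Pd$. It vanishes where $\xi_{\lambda'}>s$ and where $\xi_\lambda<0$. Stopping at the corresponding time from Step 1 gives $d\lesssim\tau(\lambda'-\lambda)$.

Decisions do not affect the weather, so iterating (4) yields
$$
h_\lambda(z)+\vartheta\Psi(\lambda)=P^\vartheta h_\lambda(0,\cdot)(\mathbf x)+\max\mathbb E\Big[\sum_{t\le\vartheta}\big(g(Z_t,u_t)-\lambda u_t\big)+u_\vartheta\delta_\lambda(X_{\vartheta+1})\Big].
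$$
For $e=h_\lambda-h_{\lambda'}$, this and (1) give $\operatorname{osc}e\le\frac12\operatorname{osc}e+C\tau(\lambda'-\lambda)$. Since $e(0,\cdot)$ has $\pi$-mean zero, part (a) follows.

**Step 3: prescribed rates.** The rule $(\lambda,\theta)$ is $\lambda$-greedy and breaks each tie in favor of a PSPS, independently, with probability $\theta$. Let $F_\ell(z)$ be its expected number of PSPSs in $\ell$ days. Two copies with the same weather and coins agree from day $\nu$ on. Hence $|F_\ell(1,\mathbf x)-F_\ell(0,\mathbf x)|\lesssim\tau$.

Conditioning on the first $\vartheta$ days now gives $\operatorname{osc}F_\ell\le C\tau+\frac12\operatorname{osc}F_{\ell-\vartheta}$, so $\operatorname{osc}F_\ell\lesssim\tau$. The sequence $\sup F_\ell$ is subadditive, and $\inf F_\ell$ is superadditive. By Fekete's lemma, there is a rate $q(\lambda,\theta)$ with $\inf F_\ell\le\ell q\le\sup F_\ell$. Thus
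$$
|F_\ell-\ell q(\lambda,\theta)|\lesssim\tau . \tag{9}
$$
As $F_\ell(z)$ is a polynomial in $\theta$, (9) shows that $q$ is continuous in $\theta$.

By Step 2, $\xi_{\lambda'}\to\xi_\lambda$ as $\lambda'\to\lambda$. Each rule is nondecreasing in the previous decision. Fix a finite weather path and take $\lambda'$ close enough to $\lambda$. Induction on $t$ then places the decisions of any rule $(\lambda',\theta')$ between those of $(\lambda,0)$ and $(\lambda,1)$. By Fatou's lemma and (9), $q(\cdot,0)$ is lower semicontinuous, $q(\cdot,1)$ is upper semicontinuous, and $q(\cdot,0)\le q(\cdot,1)$.

Suppose $p\le q(0,1)$. The sets $\{\lambda:q(\lambda,0)>p\}$ and $\{\lambda:q(\lambda,1)<p\}$ are disjoint and open in $[0,\infty)$. The second contains $(R,\infty)$ but not $0$. By connectedness, some $\lambda$ lies in neither set, and then $q(\lambda,\theta)=p$ for some $\theta$. Use this rule with $c_t=u_t$.

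If $p>q(0,1)$, use the rule $(0,1)$. On each day without a PSPS, forfeit a unit independently with probability $(p-q(0,1))/(1-q(0,1))$. In both cases, (9) gives the first bound in (8).

Evaluating the rule $(\lambda,\theta)$ at another price gives
$$
\Psi(\lambda')\ge\Psi(\lambda)-(\lambda'-\lambda)\,q(\lambda,\theta)\qquad(\lambda'\ge0). \tag{10}
$$
In both cases, the chosen price therefore minimizes $\Psi(\lambda)+\lambda p$.

**Step 4: moments.** For $c\in\{0,1\}$, we have $|c-p|=2p(1-p)+(1-2p)(c-p)$. The Markov property and the first bound in (8) give
$$
\mathbb EY_\ell^2=\sum_{t\le\ell}\mathbb E\big[(c_t-p)^2+2(c_t-p)(Y_\ell-Y_t)\big]\lesssim\tau\sum_{t\le\ell}\mathbb E|c_t-p|\lesssim B^2,
$$
where $B=\sqrt{\tau p(1-p)\ell}+\tau\ge1$. The process $Y_j$ stays within $C\tau$ of the Doob martingale of $Y_\ell$. By Doob's inequality, $\Pr[\max_j|Y_j|\ge CB]\le\frac12$ from every state, for a suitable $C$. Restarting at each crossing gives $\Pr[\max_j|Y_j|\ge i(CB+1)]\le2^{-i}$ for all $i\ge1$. This proves the second bound. $\square$

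### 3.2 Value of the Hard Budget

Let $\mu=-\varphi''$, a nonnegative measure on $(0,1)$ of mass at most $R$. For $y\in(0,1)$, put $v=y(1-y)$ and $J(y)=[y-v/2,\,y+v/2]$. By (6), the concave function $\varphi(p)-bp$ takes values in $[0,\kappa]$. Its supergradients at $p$ therefore lie in $[-\kappa/(1-p),\,\kappa/p]$. Consequently,
$$
\mu(J(y))\le2\kappa/v,\qquad |\lambda(p)-b|\le2\kappa/v\quad\text{for }p\in J(y). \tag{11}
$$
We say that $(n,k,z)$ is *on the line $y$* if $n\ge1$ and $|k-yn|\le1$. It is *above the line* if $k>yn$.

**Lemma 3.** *Suppose $\kappa>0$. On the line $y$,*
$$
n\varphi(y)-H_n(k,z)\lesssim\frac Dv+\int_{J(y)}\min\Big\{\sqrt{\tau vn},\ \frac{\tau v}{|p-y|}\Big\}\,\mu(dp).
$$

*Proof.* Put $n_*=12\tau/v$. If $n\le n_*$, the claim follows from (7), because $\kappa\tau=D$. Otherwise, let $n_j=\lfloor2^{-j}n\rfloor$, and let $m$ be the first index with $n_m\le n_*$. Then $n_j/3\le n_{j+1}\le n_j/2$ for $j<m$, and $n_m\ge4\tau/v$.

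**The policy.** Call the remaining budget divided by the remaining days the *ratio*. Phase $j<m$ starts with $n_j$ days left and ratio $x_j$. It follows the rule of Lemma 2 for rate $x_j$, with price $\lambda_j=\lambda(x_j)$, until $n_{j+1}$ days are left. As soon as the ratio leaves $J(y)$, or $n_m$ days are left, the policy switches to the block rule.

Let $n'$ and $k'$ be the days and budget left at this switch. The initial ratio lies in $J(y)\subset(0,1)$, and each day uses at most one unit. Hence $0\le k'\le n'$, and the policy is feasible. Also, $k'/n'$ is within $1/n'\le v/4$ of $J(y)$.

**Movement of the ratio.** Let $M_j$ be the largest absolute partial sum of $c_t-x_j$ in phase $j$, with $M_j=0$ if that phase is not reached. Put $\sigma_j=\sqrt{\tau vn_j}\ge\tau$. Since $x_j(1-x_j)\le3v/2$, (8) gives $\|M_j\|_4\lesssim\sigma_j$. Through phase $j$, the ratio stays within
$$
Q_j=\frac1n+\sum_{i\le j}\frac{M_i}{n_{i+1}}
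$$
of $y$. Minkowski's inequality gives $\|Q_j\|_4\lesssim\sqrt{\tau v/n_j}=\tau v/\sigma_j$. Therefore
$$
\Pr[Q_j\ge d]\lesssim\Big(\frac{\tau v}{\sigma_jd}\Big)^4\qquad(d>0). \tag{12}
$$

**Accounting.** Within phase $j$, the accumulated saving plus $\Phi_{\lambda_j}$ is a martingale. Forfeits do not affect this, because they occur only at price zero. Initially, $\Phi_{\lambda_0}\ge n\varphi(y)-3D$. It remains to bound the losses at the switch and at the phase changes.

Suppose the switch ends phase $j$. Then $\Phi_{\lambda_j}$ exceeds the expected saving of the block rule by at most
$$
n'\big[\varphi(x_j)-bx_j+(\lambda_j-b)(k'/n'-x_j)\big]+10D\lesssim\kappa n'+D,
$$
by (6) and (11). By (12),
$$
\mathbb En'\le n_*+\sum_{j<m}n_j\Pr[Q_j\ge v/2]\lesssim\frac\tau v+\sum_{j<m}\frac{\tau^2}{v^2n_j}\lesssim\frac\tau v .
$$
The expected loss at the switch is thus $\lesssim D/v$.

Now consider a change from phase $j$ to phase $j+1$. Since $\lambda_j$ minimizes $\Psi(\lambda)+\lambda x_j$, Lemma 2(a) gives, at the new state,
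$$
\Phi_{\lambda_j}-\Phi_{\lambda_{j+1}}\le n_{j+1}(\lambda_j-\lambda_{j+1})(x_{j+1}-x_j)+C\tau|\lambda_j-\lambda_{j+1}|\lesssim(M_j+\tau)|\lambda_j-\lambda_{j+1}| .
$$
Moreover, $|\lambda_j-\lambda_{j+1}|\le\mu\{p\in J(y):|p-y|\le Q_j\}$. By Fubini's theorem, the Cauchy–Schwarz inequality, and (12), the expected sum of these losses is at most
$$
C\int_{J(y)}\sum_{j<m}\sigma_j\min\Big\{1,\Big(\frac{\tau v}{\sigma_j|p-y|}\Big)^2\Big\}\,\mu(dp).
$$
We have $\sigma_{j+1}\le\sigma_j/\sqrt2$. Splitting the sum where $\sigma_j$ crosses $\tau v/|p-y|$ bounds it by $C\min\{\sigma_0,\tau v/|p-y|\}$. $\square$

**Lemma 4.** *For all $\gamma>0$, $n\ge1$, and $0\le k\le n$,*
$$
-4D\le n\varphi_\gamma(k/n)-V_n^\gamma(k,z)\lesssim\sqrt{RDn}.
$$

*Proof.* The left inequality follows from (5). For the right one, we first show that $n\varphi(k/n)-H_n\lesssim\sqrt{RDn}$.

If $n<16D/R$, use $H\ge0$ and $\varphi\le R$. Otherwise, put $\eta=\sqrt{D/(Rn)}\le1/4$. By (7), we may assume $\kappa>0$. Suppose $y=k/n\in[\eta,1-\eta]$. Then $\mu(J(y))^2\le2R\kappa/v$ by (11), so Lemma 3 bounds the loss by
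$$
C\big(D/\eta+\sqrt{R\kappa\tau n}\big)\lesssim\sqrt{RDn}.
$$
If $k<\eta n$, use $H\ge0$ and $\varphi(p)\le Rp$. If $k>(1-\eta)n$, reduce the budget to $\lfloor(1-\eta)n\rfloor$. This lowers $n\varphi(k/n)$ by at most $R(\eta n+1)$.

Now take any $\gamma$. If $k\ge\rho_\gamma n$, use $V^\gamma\ge H$. Otherwise $\gamma<R$. With $k'=\lceil\rho_\gamma n\rceil$, we have $V_n^\gamma(k,z)\ge H_n(k',z)-\gamma(k'-k)$. The claim follows because $\varphi_\gamma(p)=\varphi(\rho_\gamma)-\gamma(\rho_\gamma-p)$ for $p\le\rho_\gamma$. $\square$

### 3.3 Horizon-Free Gap

Fix $\gamma$. For $0\le\lambda\le\gamma$, define the following functions of $(n,k,z)$:
$$
\Gamma=V^\gamma-H,\qquad L^\lambda=\Phi_\lambda+2D-V^\gamma .
$$
Both are nonnegative, the second by (5). We will bound $\Gamma$ by a constant plus a multiple of $L^\lambda$, and then drive the multiple to zero. The first tool is a maximum principle.

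**Lemma 5.** *Let $y\in(0,1)$, $\lambda\in[0,\gamma]$, and $K,\theta\ge0$. If $\Gamma\le K+\theta L^\lambda$ everywhere on the line $y$, then the same holds above the line.*

*Proof.* Start above the line and follow a maximizer of (2) until $k\le yn$ or $n=0$. Before that time, $k\ge1$. No penalty is paid, and each decision is also feasible in the recursion for $H$.

The accumulated saving plus $V^\gamma$ is therefore a martingale. The accumulated saving plus $H$, or plus $\Phi_\lambda$, is a supermartingale. Thus $\Gamma-\theta L^\lambda$ is a submartingale.

The quantity $k-yn$ falls by less than one each day. At the stopping time, either the state is on the line, or $n=0$ and $\Gamma=0$. In both cases $\Gamma-\theta L^\lambda\le K$. $\square$

If $y>\rho_\gamma$, then $\Psi(\lambda)+\lambda y$ has a positive right derivative at $\gamma$, so $\lambda(y)\le\gamma$. The next lemma selects the lines to which Lemma 5 is applied.

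**Lemma 6.** *Suppose $\kappa>0$ and $\varepsilon=\rho-\rho_\gamma>0$. There are rates $y_1\le y_2\le\cdots$ in $(\rho_\gamma,\rho)$ such that, with $L_i=L^{\lambda(y_i)}$,*
$$
\Gamma+L_i\le C\,5^i\frac D\varepsilon+\frac1{10}L_{i+1}\qquad\text{on the line }y_i . \tag{13}
$$

*Proof.* **Nested intervals.** Let $\bar y=\rho_\gamma+\varepsilon/2$, $\bar v=\bar y(1-\bar y)\ge\varepsilon/4$, and $\beta=\tau\bar v$. Let
$$
I_0=[\bar y-\varepsilon/16,\ \bar y+\varepsilon/16]\subset J(\bar y).
$$
For $y\in I_0$, we have $\frac34\bar v\le y(1-y)\le\frac54\bar v$. Hence $\beta\mu(J(y))\lesssim D$ by (11).

Given a closed interval $I_j$, let $w_j$ be its length, $m_j=\mu(I_j)$, and $d_j=\beta m_j/w_j$. Then $d_0\lesssim D/\varepsilon$. Divide $I_j$ into five closed intervals of equal length, numbered from the left.

- If the third has mass at most $m_j/10$, call $j$ *light* and let $I_{j+1}$ be the third. Then $d_{j+1}\le d_j/2$.
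- Otherwise, call $j$ *heavy* and let $I_{j+1}$ be the fourth. Then $d_{j+1}\le5d_j$.

If fewer than $i$ heavy indices precede $j$, summing the resulting geometric series gives
$$
\sum_{l\le j}d_l\lesssim5^iD/\varepsilon . \tag{14}
$$

Call the union of the middle three fifths of $I_j$ its *core*. The cores are nested. A point $y$ in the core of $I_j$ is therefore at distance at least $w_l/5$ from the complement of $I_l$, for every $l\le j$.

On the line $y$, we have $\Gamma+L^{\lambda(y)}\le n\varphi(y)-H_n+5D$. Apply Lemma 3, and split its integral over $J(y)\setminus I_0$, the sets $I_l\setminus I_{l+1}$ for $l<j$, and $I_j$. For $y$ in the core of $I_j$, this gives
$$
\Gamma+L^{\lambda(y)}\lesssim\frac D\varepsilon+\sum_{l<j}d_l+m_j\sqrt{\beta n}\qquad\text{on the line }y. \tag{15}
$$

**Choice of the rates.** If $j$ is the $i$th heavy index, let $y_i$ be the right endpoint of the first fifth of $I_j$. If there are fewer than $i$ heavy indices in all, let $y_i$ be the point common to all the $I_j$. These rates are nondecreasing.

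In the second case, $y_i$ lies in every core and $m_j\to0$. Letting $j\to\infty$ in (15) and using (14) proves (13).

In the first case, $y_{i+1}$ lies in the core of $I_{j+1}$, strictly to the right of the third fifth of $I_j$. Hence $\varphi'(p)-\lambda(y_{i+1})\ge m_j/10$ for almost every $p$ in the second fifth. It follows that
$$
\Psi(\lambda(y_{i+1}))+\lambda(y_{i+1})y_i-\varphi(y_i)=\int_{y_i}^{y_{i+1}}\big(\varphi'(p)-\lambda(y_{i+1})\big)\,dp\ge\frac{m_jw_j}{50}.
$$
Since $L_i\ge0$, on the line $y_i$ we obtain
$$
L_{i+1}\ge\Phi_{\lambda(y_{i+1})}-\Phi_{\lambda(y_i)}\ge\frac{nm_jw_j}{50}-5D .
$$
Let $C_0$ be the constant in (15). The arithmetic–geometric mean inequality gives
$$
C_0m_j\sqrt{\beta n}\le\frac{nm_jw_j}{500}+125\,C_0^2d_j\le\frac{L_{i+1}}{10}+\frac D2+125\,C_0^2d_j .
$$
Substituting this in (15) and using (14) proves (13). $\square$

*Proof of Theorem 1.* (a) If $\kappa=0$, then (5) and (7) give $\Delta\le12D$. Suppose $\kappa>0$, and write $K_i=C5^iD/\varepsilon$ for the constant term in (13). We claim that, on and above the line $y_i$,
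$$
\Gamma\le\sum_{l\le i}10^{1-l}K_l+10^{-i}L_{i+1}. \tag{16}
$$
For $i=1$, this follows from (13) and Lemma 5.

Assume (16) for $i$. Every state on the line $y_{i+1}$ is on or above the line $y_i$. At such a state, (13) gives $L_{i+1}\le K_{i+1}+L_{i+2}/10$. This proves (16) for $i+1$ on the line $y_{i+1}$, and Lemma 5 extends it above that line.

The initial state $(T,N,Z_1)$ is above all the lines, and there $L_i\le2RT+4D$ for every $i$. Letting $i\to\infty$ with $T$ fixed gives
$$
\Delta\le\sum_{l\ge1}10^{1-l}K_l\lesssim D/\varepsilon .
$$

(b) If $T\ge D/R$, apply Lemma 4 with penalties $\gamma$ and $R$, and use (3). If $T<D/R$, both $\Delta$ and $T(\varphi_\gamma(\rho)-\varphi(\rho))$ lie in $[0,RT]$, and $RT\le\sqrt{RDT}$. $\square$

### 3.4 Critical Budget

*Proof of Theorem 2.* In this proof, constants may depend on the model, $\gamma$, and $\zeta$. Write $p=\rho_\gamma$, $\lambda_-=\varphi'(p+)$, and $\lambda_+=\varphi'(p-)$. Then $\lambda_-\le\gamma\le\lambda_+\le R$. We have $\kappa>0$, since otherwise $\Psi(\lambda)=(b-\lambda)^+$ and $\rho_\gamma\in\{0,1\}$.

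By (10), $q(0,1)\ge-\Psi'(0+)\ge p$. The rule of rate $p$ in Lemma 2 therefore forfeits nothing. Let $u^*$ be its decisions and $S^*$ their sum over $T$ days. Then
$$
\mathbb ES^*=pT+O(1),\qquad \mathbb EG(u^*)=T\varphi(p)+O(1).
$$
By Lemma 1, $u^*$ maximizes $\mathbb E[G-\lambda S]$ up to $O(1)$ for both $\lambda=\lambda_-$ and $\lambda=\lambda_+$.

For $\gamma'\in\{\gamma,R\}$, let $\omega_{\gamma'}(e)=\lambda_-e^+-\min\{\gamma',\lambda_+\}(-e)^+$. This is the directional derivative of $\varphi_{\gamma'}$ at $p$. We show that
$$
V_T^{\gamma'}(N,Z_1)=T\varphi(p)+\mathbb E\,\omega_{\gamma'}(N-S^*)+o(\sqrt T). \tag{17}
$$

**Upper bound.** Run any policy $u$ on the same weather as $u^*$. The saving $G$ is a linear function plus $s\sum_tu_tu_{t-1}$, so it is supermodular:
$$
G(u)+G(u^*)\le G(u\vee u^*)+G(u\wedge u^*).
$$
Both $u\vee u^*$ and $u\wedge u^*$ are policies. Compare the first with $u^*$ at price $\lambda_-$, and the second with $u^*$ at price $\lambda_+$. With $S^\uparrow=\sum_t(u_t-u_t^*)^+$ and $S^\downarrow=\sum_t(u_t^*-u_t)^+$, we obtain
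$$
\mathbb EG(u)\le T\varphi(p)+\mathbb E[\lambda_-S^\uparrow-\lambda_+S^\downarrow]+O(1).
$$
On every path and for every $\lambda\in[\lambda_-,\min\{\gamma',\lambda_+\}]$,
$$
\lambda_-S^\uparrow-\lambda_+S^\downarrow-\gamma'(S-N)^+\le\lambda(S-S^*)-\lambda(S-N)=\lambda(N-S^*).
$$
Minimizing over $\lambda$ on each path gives the upper bound in (17).

**Lower bound.** Fix $\eta\in(0,1)$ and put $n=\lfloor\eta T\rfloor$. Follow $u^*$ until $n$ days remain, and then act optimally. Let $k$ be the budget left at that time, and put $e=k-pn$. By (8),
$$
\|e\|_4=O(\sqrt T),\qquad \mathbb E|e-(N-S^*)|=O(\sqrt n).
$$
For fixed $\eta$, the event $k\notin[0,n]$ has probability $O(T^{-2})$ and contributes $o(1)$. Outside it, Lemma 4 gives a continuation value of at least $n\varphi_{\gamma'}(p+e/n)-O(\sqrt n)$.

The difference $n\varphi_{\gamma'}(p+e/n)-n\varphi(p)-\omega_{\gamma'}(e)$ is at most $2R|e|$ in absolute value, and it is $o(|e|)$ as $e/n\to0$. Its mean is therefore $o(\sqrt T)$. This proves the lower bound in (17) up to $O(\sqrt{\eta T})$. Let $T\to\infty$ and then $\eta\to0$.

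**The limit.** Subtracting the two cases of (17) gives
$$
\Delta=(\lambda_+-\gamma)\,\mathbb E(S^*-N)^++o(\sqrt T).
$$
Under $u^*$, the chain $Z_t$ is uniformly ergodic. Indeed, by Step 1 of Lemma 2, resetting the previous decision to zero after $\vartheta$ days changes the state $\ell$ days later with probability $O(\tau/\ell)$. By (1), the laws of any two reset chains are within $1/2$ in total variation. Some power of the kernel is therefore a strict contraction in total variation.

For a bounded function of a uniformly ergodic chain, the centered sums divided by $\sqrt T$ converge to a possibly degenerate normal law, from every initial state (Meyn and Tweedie 2009, Theorem 17.0.1). Thus $(S^*-pT)/\sqrt T\Rightarrow\sigma W$. The fourth-moment bound in (8) gives convergence of the expectations. $\square$

### 3.5 Day-Dependent Costs

*Proof of Proposition 1.* Cancelling the PSPSs after the $N$th loses at most $R$ for each one and introduces at most one new re-energization. Hence $\Delta=0$ for $\gamma\ge R+s$.

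Let $\Lambda(\gamma)=\sup_{M\ge N}\{\mathcal E(M)-\gamma(M-N)\}$. Jensen's inequality gives $V_T^\gamma\le\Lambda(\gamma)$.

For the reverse bound, take any policy and divide the season into blocks of $\ell=\lceil T^{1/3}\rceil$ days. On the first day $t$ of each block, use fresh randomness to draw a fictitious past from the policy's conditional law of histories given $X_t$. Follow the policy from that past until the block ends.

By the Markov property, the weather and decisions within each block keep their joint law. Thus $\mathbb ES$ is unchanged, and $\mathbb EG$ falls by at most $s$ per block. Each block's count now depends only on its own weather and on independent randomness. By (1), the counts of blocks separated by $j$ days have covariance at most $\ell^22^{-\lfloor j/\vartheta\rfloor}$. Hence $\operatorname{Var}S=O(\ell T)$, and
$$
V_T^\gamma\ge\Lambda(\gamma)-O\big(T/\ell+\sqrt{\ell T}\big)=\Lambda(\gamma)-O(T^{2/3})\qquad(\gamma\le R+s).
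$$

Since $H_T=V_T^{R+s}$ and $H_T\le\mathcal E(N)\le\Lambda(R+s)$, these three quantities agree up to $O(T^{2/3})$. This proves the formula for $\gamma\le R+s$. It extends to larger $\gamma$ because $\mathcal E(N)\le\Lambda(\gamma)\le\Lambda(R+s)$.

Finally, suppose $\gamma>\alpha$. Either $\gamma\ge R+s$ and $\Delta=0$, or $\Lambda(\gamma)-\mathcal E(N)\le\alpha<R+s$. $\square$

## 4 Critical Peak Pricing

In the critical peak pricing model of Lesage-Landry et al. (2022), a contract allows $M$ price events in $T$ days, and there is no switching cost. Let $r(\mathbf x)$ be the expected supply-cost saving of an event, net of lost revenue. With $s=0$, the proof of Lemma 1 gives $\Psi(\lambda)=\pi[(r-\lambda)^+]$. Hence $\rho_\gamma=\pi\{r>\gamma\}$.

Here $\Delta$ is the value of the right to buy any number of extra events at price $\gamma$ each. Assume (1) and day-invariant savings with $|r|\le R$. If $M/T>\pi\{r>\gamma\}$, Theorem 1 bounds the value of this right by
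$$
\frac{CR\vartheta}{M/T-\pi\{r>\gamma\}} .
$$
The bound holds for every contract length and does not require the weather to be discretized.

## 5 Examples

In these examples, $s=0$ and the weather consists of a *level* in $[0,1]$ and a risk flag $f$. Given today's level $x$, tomorrow's flag is raised independently with probability $(1+x)/4$. With $A=4$ and $a=1$, the saving $r$ equals the level.

### 5.1 Sharpness

For $\rho-\rho_\gamma=\varepsilon>0$, Theorem 1 gives $\Delta\lesssim\min\{\sqrt{RDT},D/\varepsilon\}$. The dependence on the horizon, the slack, and the mixing time cannot be improved.

**Proposition 2.** *There are universal constants $c,C>0$ with the following property. Let $m\ge1$ be an integer, $0<\varepsilon\le c$, and $T\ge Cm$ even. There is a six-state ergodic model with $R=1$, $s=0$, and $\vartheta=m+1$ such that, for $\gamma=1/2$ and $N=T/2$,*
$$
\rho-\rho_\gamma=\varepsilon\qquad\text{and}\qquad\Delta\ge c\min\{\sqrt{mT},\ m/\varepsilon\}
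$$
*from some initial state.*

*Proof.* Give the levels $0,\frac12,1$ probabilities $\frac12-\varepsilon,\ 2\varepsilon,\ \frac12-\varepsilon$. Each day, redraw the level from this law with probability $1/m$, and otherwise keep it. Then (1) holds with $\vartheta=m+1$, and $\rho_\gamma=\frac12-\varepsilon$. It suffices to bound the mean of $\Delta$ under a stationary start.

Let $\chi_t$ be the indicator of level $1$ minus $\frac12-\varepsilon$, and let $Y$ be its sum over $\ell$ days. For $\varepsilon\le1/4$, we have $|\chi_t|\ge1/4$ and $\mathbb E[\chi_{t+j}\mid X_t]=(1-1/m)^j\chi_t$. From every state and for $\ell\ge m$, it follows that $|\mathbb EY|\le m$ and $\mathbb EY^2\gtrsim m\ell$. Step 4 of Lemma 2, with $m$ in place of $\tau$, gives $\|Y\|_4\lesssim\sqrt{m\ell}$.

Hölder's inequality now gives $\mathbb E|Y|\gtrsim\sqrt{m\ell}$. Hence $\mathbb EY^+\gtrsim\sqrt{m\ell}$ once $\ell\ge Cm$. By the Paley–Zygmund inequality, there is a universal $c_1>0$ such that
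$$
\Pr[Y\ge3e]\ge c_1,\qquad e=c_1\sqrt{m\ell}.
$$
Take $\ell=\min\{T,\lfloor c_1^2m/\varepsilon^2\rfloor\}$. Then $\varepsilon\ell\le e$, and $\ell\ge Cm$ if $c$ is small enough. Given any earlier history, at least $\ell/2+2e$ of the last $\ell$ days have level $1$ with probability at least $c_1$. By symmetry, the same holds for level $0$.

Let $n_1$ and $n_+$ count the days with level $1$ and with positive level. Let $S_1$ and $S_+$ count the budget policy's PSPSs on such days. That policy saves $(S_1+S_+)/2$. Calling a PSPS at every positive level saves $(n_1+\min\{N,n_+\})/2$ after penalties. Therefore
$$
2\,\mathbb E\Delta\ge\mathbb E[n_1-S_1]+\mathbb E\min\{N-S_+,\ n_+-S_+\},
$$
and both integrands are nonnegative.

By symmetry, with probability at least $1/2$, at least half of the first $T-\ell$ days have positive level. Condition on such a history. Let $k$ be $N$ minus the number of positive-level PSPSs called so far.

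- If $k\le\ell/2+e$, then $n_1-S_1\ge e$ with probability at least $c_1$.
- If $k>\ell/2+e$, then more than $e$ positive days have already been passed over. With probability at least $c_1$, at most $\ell/2$ positive days remain, so that $N-S_+\ge e$ as well.

Thus $\mathbb E\Delta\ge c_1e/4$, which proves the claim. $\square$

### 5.2 Expected Budgets and Seasonal Costs

Let the levels be independent and uniform on $\{0,1\}$, and let $N=T/2$. Then $\mathcal E(N)=T/2$ and $\alpha=0$. The penalized value is $T/2-\min\{\gamma,1\}\,\mathbb E(n_1-N)^+$, which is smaller by order $\sqrt T$ for every fixed $\gamma>0$. The identification of the penalized and expected-budget problems in Lemma 1 of Lesage-Landry et al. (2022) therefore fails for weather-dependent policies. Our proofs do not use it.

Next, let the saving be $1/4$ on each of the first $T/2$ days, and independent and uniform on $\{0,1\}$ afterwards. Take $\gamma=1/2$ and $N=T/2$. An operator who pays $\gamma$ for every PSPS calls only $T/4$ on average, so the budget has linear slack.

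Let $B\sim\mathrm{Bin}(T/2,1/2)$ count the days with saving $1$. The budget policy carries a $k$th unit into the second half only if $\Pr[B\ge k]\ge1/4$. It therefore carries $k\le T/4+O(\sqrt T)$ units. Buying the missing PSPSs gains $\frac12\mathbb E(B-k)^+$, which is at least of order $\sqrt T$. Thus Theorem 1(a) does not extend to arbitrary day-dependent costs.

## 6 Conclusion

For bounded, day-invariant costs and uniformly ergodic weather, treating the PSPS budget as a hard limit is asymptotically optimal exactly when $\rho\ge\rho_\gamma$. When $\rho>\rho_\gamma$, the total excess cost is at most $CD/(\rho-\rho_\gamma)$ for every season length, and this order is attained. The bound allows switching costs, continuous weather, and degenerate fluid problems.

We have not optimized the constant $C$. Two questions remain open: whether the error $O(T^{2/3})$ for day-dependent costs can be reduced to $O(\sqrt T)$, and whether a horizon-free bound holds with several coupled budgets.
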